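# Shared Corruption Budgets: Simultaneous Leaderboard Claims at a One-Time Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A corruption tolerance states how many forged or altered records a leaderboard claim withstands. When $M$ claims are certified together, existing methods give up order $\sqrt{n\log M}$ records of tolerance on a pair with $n$ records, as a Bonferroni correction does. We ask whether this loss is necessary when the attacker has one budget for the whole leaderboard. Against attackers who cannot see the future, it is not. We put a floor under each betting wealth and obtain a certificate that is valid for all claims and all times with the uncorrected threshold $1/\alpha$. On i.i.d. records it stays within a bounded number of records of the single-claim tolerance forever. With a win fraction $\frac12+\delta$ and small $\delta$, this number is about $(\log M)/\delta$ forged records, or half as many flipped ones. We find its leading constant for every $\delta$ and show that no valid method has a smaller one. The square-root loss is unavoidable if the attacker sees the future, if the certificate ignores the order of the records, if each pair has its own budget, or if the claim concerns an average lead that may drift.

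## 1 Introduction

A leaderboard publishes thousands of comparisons, and any of them may be rigged. Khosravi and Huo (2026a), cited below as KH, attach a *corruption tolerance* to each comparison. With probability at least $1-\alpha$, at every time, a false claim has a tolerance smaller than the number of corrupted records. For a whole leaderboard they require this of all claims together, and they count the corrupted records on all pairs.

Certifying claims together lowers their tolerances. On Chatbot Arena, KH certify GPT-4o over GPT-4-Turbo against 345 forged votes as a single claim, and against 225 as one of 16,512 claims. The loss also grows with the data. With $M$ claims and $n$ records on a pair it is at least of order $\sqrt{n\log M}$ throughout the range $\log\log n\ll\log M\ll n$.

This loss looks unavoidable. Among $M$ evenly matched pairs, the luckiest leads by about $\sqrt{2n\log M}$ votes. An attacker can wait to see which pair that is and forge only the rest of the lead it wants. But such an attack shows in the order of the records, because most of the lead arrives late. To imitate a steady lead, the attacker must start paying before it knows which pair will be lucky. It then pays for every candidate that it keeps in the running, and all these payments come from one budget.

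We turn this observation into a certificate with three properties. *First*, it compares each claim's evidence with the single-claim threshold $1/\alpha$. The number of claims affects only how cautiously the platform bets until a lead is established. *Second*, on i.i.d. records its distance from the single-claim tolerance stays bounded in time. *Third*, this distance has the smallest possible leading constant, although the method does not know the win probability.

**Contributions.** (i) We introduce insured betting and prove that it is valid for all claims, and all disjunctions of claims, at once (Theorem 5.1). (ii) We determine the price of simultaneity to first order, with matching upper and lower bounds (Theorems 5.3 and 5.4). (iii) We identify four requirements, each of which forces the square-root loss (Theorem 5.6). In particular, on a whole leaderboard an attacker who sees the future is stronger than one who sees only the current vote, even when the records look i.i.d.

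## 2 Problem Formulation

### 2.1 Records, claims and attackers

We work in the model of KH. Records arrive at times $t=1,2,\dots$, and each compares one pair of models. A *claim* is an ordered pair $p=(i,j)$ from a finite or countable family $\mathcal M$ fixed in advance. A record on this pair has an observed outcome $W_t\in[0,1]$ for $(i,j)$, and $1-W_t$ for $(j,i)$. A win is $1$, a loss is $0$ and a tie is $\frac12$.

A record is either *inserted* by the attacker or carries an *uncorrupted value* $X_t\in[0,1]$, which the attacker may *replace*. Inserted and replaced records are *corrupted*, and all others have $W_t=X_t$. We write $N_t$ for the number of corrupted records, on all pairs, up to time $t$.

These variables are adapted to a filtration $(\mathcal G_t)$ that includes the attacker's randomness. The pair of record $t$, and whether the record is inserted, are $\mathcal G_{t-1}$-measurable. Let $\mu_t=\mathbb E[X_t\mid\mathcal G_{t-1}]$. The claim $p$ is *null* if, almost surely, $\mu_t\le\frac12$ at every non-inserted record of its pair. The set of null claims is $\mathcal M_0$.

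We mainly certify *edge claims*, which assert that $p$ is not null. The *lead claim* at time $t$ asserts that $\Delta^p_t>0$, where $\Delta^p_t$ sums $\mu_s-\frac12$ over the pair's non-inserted records so far. When the pair's mean is constant, both say that it exceeds $\frac12$.

There are three classes of attackers.

- In $\mathsf P$, whether record $t$ is corrupted is $\mathcal G_{t-1}$-measurable.
- In $\mathsf V$, the attacker may see $X_t$ before deciding whether to replace it.
- In $\mathsf O$, the attacker sees all uncorrupted values in advance. The null is then imposed on the uncorrupted sequence alone, whose law does not depend on the attacker.

### 2.2 Simultaneous tolerances

**Definition 2.1 (Simultaneous tolerance).** For $p\in\mathcal M$, let $\widehat B^p_t\in\{-1,0,1,\dots\}$ be a function of the first $t$ observed records on all pairs. The family is *valid* against a class if, for every process and every attacker in the class,

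$$\mathbb P\big(\exists t,\ \exists p\in\mathcal M_0:\ \widehat B^p_t\ge N_t\big)\le\alpha. \tag{1}$$

This is the guarantee of KH's Proposition 5.6. The value $-1$ means that nothing is certified. The level $\alpha\in(0,1)$ is fixed throughout.

### 2.3 The price of simultaneity

Our benchmark is KH's tolerance for a single claim. Fix caps $2>\bar\lambda_1>\bar\lambda_2>\cdots$ that tend to zero, and weights $w_k>0$ with $\sum_kw_k\le1$. KH use finitely many caps. We let them tend to zero so that the benchmark grows at the optimal rate. The *standard grid* is $\bar\lambda_k=2^{-(k-1)/2}$ with $w_k=1/(k(k+1))$.

The costs $c_k$, and a constant $\chi$ that converts net wins into corrupted records, depend on the class:

$$\mathsf P:\quad c_k=\log\Big(1+\frac{\bar\lambda_k}2\Big),\ \ \chi=1;\qquad\quad \mathsf V,\mathsf O:\quad c_k=\log\frac{2+\bar\lambda_k}{2-\bar\lambda_k},\ \ \chi=\frac12.$$

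Fix a claim, and let $y_s$ be its $s$th observed outcome minus $\frac12$. After $n$ records on its pair, the *single-claim tolerance* is

$$\bar B_n=\max\Big\{b:\ \sum_kw_k\bar K^{k}_ne^{-bc_k}\ge\frac1\alpha\Big\},\qquad \bar K^{k}_n=\prod_{s\le n}(1+\bar\lambda_ky_s). \tag{2}$$

Such maxima are over integers $b\ge0$, and equal $-1$ if no $b$ qualifies.

**Definition 2.2 (Price).** The *price* of a simultaneous tolerance on the claim $p$ is $F=\sup_t\big(\bar B_{n(t)}-\widehat B^p_t\big)$, where $n(t)$ counts the records on the pair up to time $t$.

We measure the price on i.i.d. outcomes. Their law $Q$ gives a win with probability $a$, a loss with probability $\ell\in(0,a)$ and a tie otherwise. Put

$$\delta=\frac{a-\ell}2,\qquad \pi=a+\ell,\qquad q=2\chi\delta,\qquad \mathrm{KL}=a\log\frac{2a}\pi+\ell\log\frac{2\ell}\pi .$$

Here $q$ is the optimal tolerance per record for one claim (KH, Theorems 5.3 and 5.4). The number $\mathrm{KL}$ is the divergence of $Q$ from the *balanced law* $Q_0$, under which a win and a loss each have probability $\pi/2$. We write $S_n$ for wins minus losses among the pair's first $n$ records, and $U_n$ for wins plus losses.

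## 3 Related Work

Earlier work treats multiplicity and corruption by separate devices. Our method uses the allowance for corruption to pay for multiplicity.

**Simultaneous leaderboard certificates average the evidence.** KH apply closed testing (Marcus et al., 1976) to averages of deflated wealths, following the rank confidence sequences of Khosravi and Huo (2026b). In their Arena experiment this gains at most one record over a Bonferroni correction. They also prove that, for a constant bet, the threshold must grow in proportion to the number of private variants. Hartog and Lei (2025) study familywise error control with e-values, and Yang and Chen (2026) study hidden selection on leaderboards. Both concern uncorrupted data.

**Products of e-values suffer from losing factors.** Vovk and Wang (2021) use products of sequential e-values in closed testing. Each e-value is then discounted by those that are smaller than one. Bharti et al. (2026) show how null streams hold back a product of wealths, and Fischer and Ramdas (2024) hedge e-values before multiplying them. Our validity proof uses a product test of this kind. The new step is to keep the total discount below the cost of one corrupted record, while preserving the cap on the bets and their long-run growth.

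**The tools come from finance and information theory.** Our betting rule is constant proportion portfolio insurance with a limit on exposure (Black and Perold, 1992). Its multiplier is the estimate of Krichevsky and Trofimov (1981). The comparison with an uncorrupted wealth and the single-claim couplings are due to KH. Our lower bounds select a pair in proportion to its likelihood ratio. This is the likelihood encoder of Song et al. (2016), analyzed by truncation as in Chatterjee and Diaconis (2018). Corruption-robust bandits also share one budget among many streams, but bound regret (Lykouris et al., 2018).

## 4 Method: Insured Capped Betting

### 4.1 A floor under every wealth

We set aside one record of tolerance and divide it among the claims. Claim $p$ receives a *share* $u_p>0$, with $\sum_pu_p\le1$. For $M$ claims the default is $u_p=1/M$.

Each claim has one gambler for every cap. Gambler $k$ of claim $p$ starts with wealth $1$ and must stay above the *floor*

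$$f=e^{-c_ku_p}.$$

Suppose that its wealth is $K$ before the $s$th record of the pair. It bets

$$\lambda=\min\big\{\bar\lambda_k,\ \nu_s(1-f/K)\big\} \tag{3}$$

and moves to the wealth $K(1+\lambda y_s)$. The *multiplier* $\nu_s\in[0,2)$ is computed from earlier records. Unless stated otherwise it is

$$\nu_s=\frac{2\max(S_{s-1},0)}{U_{s-1}+1}. \tag{4}$$

The new wealth exceeds $f$ by at least $(K-f)(1-\nu_s/2)>0$, so the floor is never reached. Near the floor the gambler risks only a fraction of its cushion $K-f$. Once the cushion is large, it makes the constant bet of Eq. (2). We write $K^{p,k}_t$ for its wealth at global time $t$.

### 4.2 The insured tolerance

For a nonempty finite set $D$ of claims, let

$$\Phi^D_t(b)=\sum_kw_k\,e^{-(b+1)c_k}\prod_{p\in D}K^{p,k}_t,\qquad \widehat B_t(D)=\max\big\{b:\ \Phi^D_t(b)\ge1/\alpha\big\}. \tag{5}$$

This is the tolerance of the statement that at least one claim in $D$ is correct. The *insured tolerance* of a claim is $\widehat B^p_t=\widehat B_t(\{p\})$.

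The exponent $b+1$ accounts for the record that was set aside. The threshold contains no $M$, and $\widehat B^p_t$ uses only the share $u_p$ and the records of its own pair. An implementation may truncate the sum over $k$, since this only lowers the tolerance.

## 5 Theoretical Guarantees

All proofs are in Appendix A.

### 5.1 Validity with an uncorrected threshold

**Theorem 5.1 (Validity).** Take any shares and any multipliers in $[0,2)$ computed from earlier records. Against $\mathsf P$ or $\mathsf V$, each with its own costs,

$$\mathbb P\big(\exists t,\ \exists\text{ nonempty finite }D\subseteq\mathcal M_0:\ \widehat B_t(D)\ge N_t\big)\le\alpha .$$

In particular, the insured tolerances satisfy Eq. (1).

The theorem allows dependent records, drifting means, adaptive choice of pairs and unlimited corruption. The floors ensure that all the other claims together can hide at most one record's worth of evidence.

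### 5.2 The price is paid once

A floor costs something only while it keeps a bet below its cap. The next result gives one condition that releases all small bets together. It holds for every sequence of outcomes.

**Proposition 5.2 (The floor stops binding).** Fix a claim with share $u$, any multipliers, and a number $\nu\in(0,2)$. Let

$$G_n=\sum_{s\le n}\min\big\{\log(1+\nu y_s),\ \log(1+\nu_sy_s)\big\},\qquad H=4+\log\frac{10}{\nu u}.$$

If $G_n\ge H$ and $\nu_{n+1}\ge\nu/2$, then every gambler with $\bar\lambda_k\le\nu/4$ bets its cap on the pair's record $n+1$.

**Theorem 5.3 (Price of insured betting).** Let the outcomes of a claim be i.i.d. with law $Q$, and let $F(u)$ be the price of its insured tolerance with share $u$. Almost surely, $F(u)$ is finite for every $u\in(0,1]$, and

$$\limsup_{u\to0}\frac{F(u)}{\log(1/u)}\le\frac q{\mathrm{KL}} .$$

With equal shares, the price over the entire infinite horizon is thus at most $(1+o(1))\,q\log M/\mathrm{KL}$. For small margins without ties, $q/\mathrm{KL}$ is close to $1/\delta$ for forged records and $1/(2\delta)$ for flipped ones.

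On the standard grid, the single-claim tolerance at any level $\alpha'$ satisfies

$$\bar B_n\ge\chi S_n-C\sqrt{n\big(\log(1/\alpha')+\log\log n\big)}\qquad(n\ge16) \tag{6}$$

with an absolute constant $C$. Taking $\alpha'=\alpha/M$ gives the guarantee of a Bonferroni correction. Theorem 5.3 lets us take $\alpha'=\alpha$. With the law of the iterated logarithm, it shows that the insured tolerance after $n$ records on the pair is almost surely at least

$$qn-O\big(\sqrt{n\log\log n}\big)-(1+o(1))\frac{q\log M}{\mathrm{KL}}. \tag{7}$$

The second term does not depend on $M$, and the third does not depend on $n$.

### 5.3 The price cannot be lowered

For the lower bounds, take $M$ claims on distinct pairs and visit the pairs in turn. A *round* consists of one record on each pair. Under the *planted law* $\mathbb Q$ there is no attack. A uniformly chosen claim $J$ has i.i.d. outcomes with law $Q$, and the other claims independently have i.i.d. outcomes with law $Q_0$. Let $R_n$ be the largest tolerance published for $J$ in the first $n$ rounds.

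**Theorem 5.4 (Lower bound).** Fix $\varepsilon\in(0,\frac12)$ and let $n_0=\lfloor(1-\varepsilon)\log M/\mathrm{KL}\rfloor$. There are numbers $\eta_M\to0$, depending only on $Q$ and $\varepsilon$, such that the following holds for every simultaneous tolerance valid against $\mathsf P$ (respectively $\mathsf V$).

(a) There is a randomized tolerance $(\widetilde B_n)_{n\ge0}$ for a single claim, valid at level $\alpha$ against the same class, whose law on i.i.d. $Q$ outcomes is within total variation distance $\eta_M$ of the law of $(R_{n_0+n})_{n\ge0}$ under $\mathbb Q$.

(b) For all integers $n,b\ge0$,

$$\mathbb Q(R_{n_0+n}\ge b)\le\alpha+\mathbb P\big(\mathrm{Bin}(n,q)>b\big)+\eta_M .$$

(c) With $\mathbb Q$-probability at least $1-\alpha-o(1)$, the price on $J$ is at least $(1-2\varepsilon)\,q\log M/\mathrm{KL}$.

Part (c) matches Theorem 5.3. Part (a) needs no benchmark. Up to the error $\eta_M$, every simultaneous method behaves like a single-claim method that starts $n_0$ records late.

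**Corollary 5.5 (Time to certify).** Let $\tau_b=\inf\{n:R_n\ge b\}$ and $\tau^*=\log M/\mathrm{KL}+b/q$. Let $M\to\infty$, with any $b=b(M)\ge0$, and fix $\varepsilon>0$. The insured tolerance with equal shares has $\mathbb Q(\tau_b\le(1+\varepsilon)\tau^*)\to1$. Every valid simultaneous tolerance has $\limsup\mathbb Q(\tau_b\le(1-\varepsilon)\tau^*)\le\alpha$.

The records needed for multiplicity and those needed for robustness therefore add, with exact constants and no cross term.

### 5.4 When the correction is needed

Now let $Q=\mathrm{Bern}(\frac12+\delta)$ with $\delta\in(0,\frac12)$. Write $\mathbb Q_{\delta_0}$ for the planted law in which the claims other than $J$ have $\mathrm{Bern}(\frac12+\delta_0)$ outcomes.

**Theorem 5.6 (Four causes of a square-root loss).** Let $M\to\infty$ and $n/\log M\to\infty$. Suppose that a simultaneous tolerance meets one of the following requirements.

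(a) It is valid against $\mathsf O$.

(b) It is valid against $\mathsf P$ or $\mathsf V$, and depends only on the numbers of wins and losses on each pair.

(c) It satisfies Eq. (1) against $\mathsf P$ or $\mathsf V$ with $N_t$ replaced by the number of corrupted records on the pair of $p$.

(d) It is valid for lead claims: $\mathbb P(\exists t,p:\ \Delta^p_t\le0,\ \widehat B^p_t\ge N_t)\le\alpha$ against attackers that only insert (with $\chi=1$), or against $\mathsf V$.

Then for every $z<\sqrt2(1-2\delta)$ there are margins $\delta_0=\delta_0(n,M)\in[0,\delta)$, equal to $0$ in (a) and (b), such that

$$\limsup\ \mathbb Q_{\delta_0}\Big(\widehat B^J_{Mn}\ge qn-\chi z\sqrt{n\log M}\Big)\le\alpha .$$

For a tolerance that uses only its own pair, the value of $\delta_0$ is irrelevant. A Bonferroni correction of Eq. (2) meets (a), (b) and (c), so Eq. (6) shows that the order is sharp in these cases when $\log\log n=O(\log M)$.

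KH's closed test meets (b) for every grid of constant bets. By Eq. (7), the insured tolerance exceeds it by at least order $\sqrt{n\log M}$, with probability at least $1-\alpha-o(1)$, whenever $\log\log n\ll\log M\ll n$. In the same range, (a) separates $\mathsf O$ from $\mathsf V$, and (d) separates lead claims from edge claims. Neither distinction affects the growth rates that KH find for one claim. Part (c) shows that $M$ claims at level $\alpha$ are cheaper than one claim at level $\alpha/M$, even on independent pairs.

### 5.5 Selection and transitive leaderboards

Private variants of a model can be treated as separate claims. Publishing the best of $V$ variants then has a price of at most $(1+o(1))\,q\log V/\mathrm{KL}$, provided that $N_t$ includes the corrupted records of the unpublished variants. This does not conflict with KH's lower bound on the threshold, which assumes a constant bet.

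The disjunctions in Theorem 5.1 also let a claim draw on indirect comparisons, an extension that KH leave open.

**Corollary 5.7 (Transitivity).** Let $\mathcal M$ contain all ordered pairs of finitely many models. Suppose that the models have a fixed unknown ranking, and that $(i,j)$ is null whenever $i$ ranks below $j$. Give the statement "$i$ ranks above $j$" the tolerance

$$\widehat B_t(i\succ j)=\min_{A:\ i\in A,\ j\notin A}\widehat B_t(A\times A^c).$$

Outside the event of Theorem 5.1, every false statement of this form has a tolerance below $N_t$ at all times.

Suppose also that there is no attack, and that each claim $p$ receives a limiting fraction $\varphi_p>0$ of the records. Let its outcomes be i.i.d. in $\{0,\frac12,1\}$ with margin $\delta_p$, with wins and losses both possible. Then almost surely $\liminf_t\widehat B_t(i\succ j)/t$ is at least the maximum flow from $i$ to $j$ with capacities $2\chi\varphi_p\max(\delta_p,0)$.

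## 6 Conclusion and Discussion

An attacker with one budget and no view of the future gains only a one-time advantage from a large leaderboard. It can imitate about $\log M/\mathrm{KL}$ records of a true lead by luck alone. Insured betting concedes these records and then keeps pace with a single-claim certificate.

Validity and Proposition 5.2 hold in finite samples, but the optimal constant is asymptotic in $M$. We report no experiments. On Arena, $\log M$ is below $10$ and lower-order terms may matter, so we claim no numerical gain there. The insured tolerance need not exceed KH's on every sequence. Finally, each record must concern one pair. A benchmark item that scores all models at once lets one corruption act on many claims, and Theorem 5.1 does not cover that case.

## Appendix A Proofs

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with initial value at most $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

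### A.1 Proof of Theorem 5.1

*The product of the null wealths.* Fix $k$ and let $\Pi_t=\prod_{p\in\mathcal M_0}K^{p,k}_t$. Only finitely many factors differ from $1$.

Suppose that record $t$ compares $i$ and $j$, and orient its variables toward $i$. Let $\lambda$ be the bet of gambler $k$ on $(i,j)$ if this claim is in $\mathcal M_0$, and $0$ otherwise. Define $\lambda'$ in the same way for $(j,i)$, and put $\xi_t=\lambda-\lambda'$. With $y=W_t-\frac12$,

$$\Pi_t/\Pi_{t-1}=(1+\lambda y)(1-\lambda'y)\le1+\xi_ty .$$

The variable $\xi_t$ is $\mathcal G_{t-1}$-measurable and $|\xi_t|\le\bar\lambda_k$. It can be positive only if $(i,j)$ is null, and negative only if $(j,i)$ is null. Hence $\xi_t(\mu_t-\frac12)\le0$ on non-inserted records.

*Removing the corruption.* Let $L^k_t$ be the product of the factors $1+\xi_s(X_s-\frac12)$. For $\mathsf P$ the product runs over the uncorrupted records $s\le t$, and for $\mathsf V$ over the non-inserted ones. In each case, whether $s$ is included is $\mathcal G_{s-1}$-measurable. So $L^k$ is a nonnegative supermartingale with $L^k_0=1$.

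On an uncorrupted record, $1+\xi_s(W_s-\frac12)$ equals the factor of $L^k$. On an omitted record it is at most $1+\bar\lambda_k/2\le e^{c_k}$. On a replaced record in class $\mathsf V$, it is at most $(2+\bar\lambda_k)/(2-\bar\lambda_k)=e^{c_k}$ times the factor of $L^k$. Therefore $\Pi_t\le e^{c_kN_t}L^k_t$.

*Using the floors.* For finite $D\subseteq\mathcal M_0$,

$$\prod_{p\in D}K^{p,k}_t\le\Pi_t\exp\Big(c_k\sum_{p\in\mathcal M_0\setminus D}u_p\Big)\le e^{c_k}\,\Pi_t\le e^{c_k(N_t+1)}L^k_t .$$

Thus $\Phi^D_t(N_t)\le\sum_kw_kL^k_t$. If $\widehat B_t(D)\ge N_t$, the left side is at least $1/\alpha$, because $\Phi^D_t$ is decreasing. The right side is a nonnegative supermartingale that starts at or below $1$ and does not depend on $D$. Ville's inequality completes the proof. $\square$

### A.2 Proof of Proposition 5.2

Fix a gambler with cap $\bar\lambda\le\nu/4$, cost $c$ and floor $f=e^{-cu}$. For $x>f$ define

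$$\sigma(x)=\min\{\bar\lambda x,\ \nu(x-f)\},\qquad\psi(x)=\int_1^x\frac{\nu\,dv}{\sigma(v)} .$$

The function $\sigma$ is positive and $\nu$-Lipschitz.

*The potential $\psi$ grows at least as fast as $G_n$.* Let the wealth move from $K$ to $K'$ on record $s$. By Eq. (3), the stake is $\lambda K=\min\{\bar\lambda K,\nu_s(K-f)\}$. It equals $\rho\,\sigma(K)$ for some $\rho$ between $1$ and $\nu_s/\nu$. So $K'=K+\rho\,\sigma(K)y_s$, and $\nu\rho$ lies between $\nu$ and $\nu_s$.

Let $\sigma_0(v)=\sigma(K)+\nu(v-K)$. This function is positive between $K$ and $K'$, since $\sigma_0(K')=\sigma(K)(1+\nu\rho y_s)>0$. The Lipschitz property gives $\sigma\le\sigma_0$ to the right of $K$ and $\sigma\ge\sigma_0$ to its left. For either sign of $y_s$, therefore,

$$\psi(K')-\psi(K)\ge\int_K^{K'}\frac{\nu\,dv}{\sigma_0(v)}=\log(1+\nu\rho y_s).$$

The right side is monotone in $\nu\rho$, so it is at least the $s$th term of $G_n$. Since $\psi(1)=0$, the wealth $K$ after $n$ records satisfies $\psi(K)\ge G_n$.

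*A bet below the cap implies a small potential.* Suppose that $\nu_{n+1}\ge\nu/2$ and that the next bet is below $\bar\lambda$. Then $K-f<2\bar\lambda K/\nu\le K/2$. This gives $K<2f\le2$, and hence $K-f<4\bar\lambda/\nu$.

By concavity in $u$, and because $e^c\ge1+\bar\lambda/2$ and $\bar\lambda<\frac12$,

$$1-f\ge u(1-e^{-c})\ge\frac{u\bar\lambda}{2+\bar\lambda}\ge\frac{2u\bar\lambda}5 .$$

If $K\le1$, then $\psi(K)\le0<H$. If $K>1$, use $\nu/\sigma(v)\le\nu/(\bar\lambda v)+1/(v-f)$ and $\log K\le K-f$ to obtain

$$\psi(K)\le\frac\nu{\bar\lambda}\log K+\log\frac{K-f}{1-f}<4+\log\frac{10}{\nu u}=H .$$

In both cases $G_n<H$, which proves the proposition. $\square$

### A.3 Proof of Theorem 5.3 and Eq. (6)

Let $\kappa_k=-\log(1-\bar\lambda_k^2/4)>0$. Let $Y_n$ be the number of losses for the costs of $\mathsf P$, and $U_n/2$ for those of $\mathsf V$. Collecting the factors of wins and losses gives

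$$\log\bar K^k_n=\chi c_kS_n-\kappa_kY_n. \tag{8}$$

We work on the event of probability one on which the frequencies of wins and losses converge to $a$ and $\ell$. In this proof, insured wealths $K^k_n$ and tolerances $\widehat B_n$ are indexed by the number of records on the pair.

Take $\nu=4\delta/\pi\in(0,2)$. Call $k$ *small* if $\bar\lambda_k\le\nu/4$. All but finitely many $k$ are small. Put

$$\Theta_n(b)=\sum_{k\text{ small}}w_k\bar K^k_ne^{-bc_k}.$$

*The small bets carry the benchmark.* By Eq. (8), $\log\bar K^k_n/(nc_k)$ converges to a limit strictly below $q$. These limits tend to $q$ as $k\to\infty$, since $\kappa_k/c_k\to0$. Keeping one term at a time in Eq. (2) shows that

$$\liminf_n\bar B_n/n\ge q. \tag{9}$$

Consequently the finitely many terms of Eq. (2) that are not small, evaluated at $b=\bar B_n$, have a sum $\epsilon_n$ that decays exponentially. For large $n$ we have $\Theta_n(\bar B_n)\ge1/\alpha-\epsilon_n$.

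Since $\bar K^k_n\le e^{nc_k}$, we also have $\Theta_n(n)\le1$ and $\bar B_n<n$. Convexity of $\Theta_n$ gives, for large $n$,

$$\Theta_n(\bar B_n-1)-\Theta_n(\bar B_n)\ge\frac{\Theta_n(\bar B_n)-\Theta_n(n)}{n-\bar B_n}\ge\frac{1/\alpha-\epsilon_n-1}n\ge\epsilon_n .$$

So there is a finite $n_*$, not depending on $u$, such that $\Theta_n(\bar B_n-1)\ge1/\alpha$ for all $n\ge n_*$.

*The small bets reach their caps together.* By Eq. (4), $\nu_s\to\nu$. Also $1+\nu/2=2a/\pi$ and $1-\nu/2=2\ell/\pi$. Hence $G_n/n\to\mathrm{KL}$.

Let $T$ be the least integer such that $G_n\ge H$ and $\nu_{n+1}\ge\nu/2$ for all $n\ge T$. It is finite. Of these quantities only $H$ depends on $u$, and $H=\log(1/u)+O(1)$. Thus $T\le(1+o(1))\log(1/u)/\mathrm{KL}$ as $u\to0$. Let $S^*=\max_{0\le n\le T}S_n$. Since $S_n/n\to2\delta$,

$$\chi S^*\le(1+o(1))\,q\log(1/u)/\mathrm{KL}. \tag{10}$$

*Comparing the tolerances.* By Proposition 5.2, every small gambler makes its constant bet after record $T$. Its floor and Eq. (8) give, for all $n$,

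$$\frac{K^k_n}{\bar K^k_n}=\frac{K^k_{\min(n,T)}}{\bar K^k_{\min(n,T)}}\ge e^{-c_k(1+\chi S^*)} .$$

Put $d=\lceil\chi S^*\rceil+2$. The sum in Eq. (5), evaluated at $b-d$, is then at least $\Theta_n(b)$. Therefore $\widehat B_n\ge\bar B_n-1-d$ for $n\ge n_*$; this is automatic when the right side is negative. For $n<n_*$ we have $\bar B_n-\widehat B_n\le n$. Hence $F(u)\le\max\{n_*,d+1\}$, and Eq. (10) proves the theorem.

*Proof of Eq. (6).* On the standard grid, $\kappa_k\le\bar\lambda_k^2/3$ and $c_k\ge\bar\lambda_k/3$. Since $Y_n\le n$, Eq. (8) gives, for every $k$,

$$\bar B_n\ge\chi S_n-n\bar\lambda_k-\frac3{\bar\lambda_k}\log\frac1{\alpha'w_k}-1 .$$

Let $\Lambda=\log(1/\alpha')+\log\log n\ge1$. If $\Lambda>n$, Eq. (6) follows from $\bar B_n\ge-1$. Otherwise choose $k$ with $\sqrt{\Lambda/(2n)}\le\bar\lambda_k\le\sqrt{\Lambda/n}$. Then $k=O(\log n)$ and $\log(1/w_k)=O(\log\log n)$, which gives Eq. (6). $\square$

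### A.4 Planting a stream by selection

**Lemma A.1.** Let $P$ and $P'$ be laws on a finite set with the same support, and let $L=dP'/dP$. Draw $Z_1,\dots,Z_M$ independently from $P$, and select $J=j$ with probability proportional to $L(Z_j)$. Compare this with drawing $J$ uniformly, $Z_J$ from $P'$ and the other $Z_j$ from $P$, independently. For every $x>0$, the two laws of $(J,Z_1,\dots,Z_M)$ are within total variation distance

$$\tfrac12\sqrt{x/M}+P'(L>x).$$

*Proof.* Let $\bar L=M^{-1}\sum_jL(Z_j)$. With respect to counting measure times $P^M$, the two densities are $L(Z_j)/(M\bar L)$ and $L(Z_j)/M$. Summing their absolute difference over $j$ shows that the distance is $\frac12\mathbb E|\bar L-1|$.

Split $L$ into $L\mathbf 1\{L\le x\}$ and $L\mathbf 1\{L>x\}$. The first part has variance at most $x$, so its centered average has mean absolute value at most $\sqrt{x/M}$. The second part has mean $P'(L>x)$, so its centered average has mean absolute value at most $2P'(L>x)$. $\square$

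### A.5 Proof of Theorem 5.4 and Corollary 5.5

*(a)* Apply Lemma A.1 with $P=Q_0^{n_0}$, $P'=Q^{n_0}$ and $x=M^{1-\varepsilon/2}$, and call the resulting bound $\eta_M$. Under $P'$, $(\log L)/n_0\to\mathrm{KL}$ in probability. Hence $\eta_M\to0$.

Construct a tolerance for one real stream as follows. Simulate $n_0$ rounds of $M$ independent balanced streams, and select $J$ as in the lemma. In each later round, use the next real record for $J$ and draw fresh balanced records for the other pairs. Run the given simultaneous tolerance on this leaderboard. After $n$ real records, report $\widetilde B_n=R_{n_0+n}$.

Suppose that the real stream is null and has an attacker in the given class. Filter the leaderboard by the randomness used to select $J$, the simulated records so far and the real stream's filtration so far. All $M$ claims are null in this filtration, and the attacker stays in its class. The only corrupted records are the real ones.

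If $\widetilde B_n$ is at least their number, then $\widehat B^J_t\ge N_t$ at the time $t$ that attains the maximum in $R_{n_0+n}$, since $N_t$ is nondecreasing. Equation (1) covers all claims, including the random $J$. So $\widetilde B$ is valid, also at $n=0$.

If instead the real stream is i.i.d. with law $Q$, Lemma A.1 puts $J$ and the first $n_0$ rounds within distance $\eta_M$ of $\mathbb Q$. The later rounds have the same conditional law as under $\mathbb Q$. This proves (a).

*(b)* We use KH's couplings. For $\mathsf P$, insert a win in each position with probability $2\delta$. Let the other records be wins and losses with probability $\ell/(1-2\delta)$ each, and ties otherwise. For $\mathsf V$, draw balanced values and flip each loss with probability $2\delta/\pi$.

In both cases the stream is null and the observed outcomes are i.i.d. with law $Q$. The number $N$ of corrupted records among the first $n$ is $\mathrm{Bin}(n,q)$. Validity gives

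$$\mathbb P(\widetilde B_n\ge b)\le\mathbb P(\widetilde B_n\ge N)+\mathbb P(N>b)\le\alpha+\mathbb P(N>b).$$

Part (a) transfers this bound to $R_{n_0+n}$.

*(c)* By (b) with $n=b=0$, we have $R_{n_0}=-1$ with probability at least $1-\alpha-\eta_M$. By Eq. (9), $\bar B_{n_0}\ge(1-2\varepsilon)\,q\log M/\mathrm{KL}$ with probability tending to one. $\square$

*Proof of Corollary 5.5.* The upper bound follows from $\widehat B_n\ge\bar B_n-F(1/M)$, Eq. (9) and Theorem 5.3.

For the lower bound we may assume $\varepsilon<1$, and we apply (b) with $\varepsilon/2$ in place of $\varepsilon$. Take $n=\lfloor(1-\varepsilon/2)b/q\rfloor$ if $b\ge\sqrt{\log M}$, and $n=0$ otherwise. Then $\mathbb P(\mathrm{Bin}(n,q)>b)\to0$ by Chebyshev's inequality, and $n_0+n\ge(1-\varepsilon)\tau^*$ for large $M$. $\square$

### A.6 Proof of Theorem 5.6

Let $r=\sqrt{n\log M}$, so that $\sqrt n=o(r)$ and $r=o(n)$. Choose $\theta\in(0,1)$ with $z<z':=\theta\sqrt2(1-2\delta)$.

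In each case we construct an attack and a random claim $J$ with two properties. First, the law of $J$ and the data used by the tolerance at time $Mn$ is within total variation distance $o(1)$ of $\mathbb Q_{\delta_0}$. Second, the claim $J$ is false with probability tending to one, and the relevant number of corrupted records is at most

$$qn-\chi z'r+o_{\mathbb P}(r). \tag{11}$$

Validity then bounds the probability of $\{\widehat B^J_{Mn}\ge qn-\chi zr\}$ under the attack by $\alpha+o(1)$. The first property transfers the bound to $\mathbb Q_{\delta_0}$.

*Selection.* Consider Lemma A.1 with $P=\mathrm{Bern}(\mu)^m$ and $P'=\mathrm{Bern}(\mu+h)^m$, where $h\to0$ and $\mu$ converges to a point of $(0,1)$. We call this *selecting with tilt $h$*. Under $P'$, $\log L$ has mean $(1+o(1))\,mh^2/(2\mu(1-\mu))$ and variance $O(mh^2)$. Suppose that

$$\frac{mh^2}{2\mu(1-\mu)}\le(\theta^2+o(1))\log M. \tag{12}$$

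Taking $x=M^\theta$ and using Chebyshev's inequality makes the distance in the lemma $o(1)$, uniformly over such $m$. Later random operations cannot increase this distance. We may therefore check both properties as if $J$ were uniform and its $m$ values were independent $\mathrm{Bern}(\mu+h)$.

*Forcing.* To *force* a record, an attacker with $\chi=1$ inserts a win in that position. An attacker with $\chi=\frac12$ flips the value if it is a loss. Put

$$h=\theta\sqrt{\frac{\log M}{2n}},\qquad\beta=\frac{2\delta-2h}{1-2h}.$$

For large $M$ we have $\beta\in(0,2\delta)$. Equation (12) holds with $\mu=\frac12$ for all $m\le n$. Forcing a $\mathrm{Bern}(\frac12+h)$ value with probability $\beta$ produces a $\mathrm{Bern}(\frac12+\delta)$ outcome. Moreover,

$$\chi n\beta\le\chi n\big(2\delta-2h(1-2\delta)\big)=qn-\chi z'r. \tag{13}$$

In (a), (b) and (c), all uncorrupted values are independent fair coins, so every claim is null.

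*(a)* The attacker reads the first $n$ rounds and selects $J$ with tilt $h$. It then forces each record of $J$ independently with probability $\beta$. The observed law is $\mathbb Q_0$. The number of flips is $\mathrm{Bin}(n,\beta(\frac12-h))$, and Eq. (13) gives Eq. (11).

*(b)* The attacker draws $m\sim\mathrm{Bin}(n,1-\beta)$ in advance. It watches $m$ rounds, selects $J$ with tilt $h$, and forces the remaining $n-m$ records of $J$.

The number of wins of $J$ is $n-m+\mathrm{Bin}(m,\frac12+h)$, which has the law $\mathrm{Bin}(n,\frac12+\delta)$. The other pairs have independent $\mathrm{Bin}(n,\frac12)$ counts. So the counts have their law under $\mathbb Q_0$. The number of corrupted records is $\chi n\beta+O_{\mathbb P}(\sqrt n)$, and Eq. (13) applies.

*(c)* Assign a fair value to every position, to be discarded if an inserted record takes that position. The attacker forces every record of every pair independently with probability $\beta$. After round $n$, select $J$ with tilt $h$ from the assigned values. This selection is part of the analysis and needs no action by the attacker.

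The observed law is $\mathbb Q_{\beta/2}$. The pair $J$ has at most $\chi n\beta+O_{\mathbb P}(\sqrt n)$ corrupted records, and only these count in (c).

*(d)* Let $\omega=\frac12-\delta$ for insertions and $\omega=1$ for flips. In both cases $\frac12+\delta=q+\chi\omega$. Put

$$\phi=\frac\omega{\omega+2\delta}\ge\frac{1-2\delta}{1+2\delta},\qquad h'=\frac{(1-2\delta)h}\phi,\qquad\delta_0=\delta-h' .$$

Let $m$ be the largest integer with $m\delta_0-\omega(n-m)/2\le-\sqrt n(\log M)^{1/4}$. Then $m/n\to\phi$ and $\omega(n-m)=2m\delta_0+o(r)$.

For $m$ rounds, all values are independent $\mathrm{Bern}(\frac12+\delta_0)$ and there is no attack. Select $J$ with tilt $h'$. Equation (12) holds, because its left side is

$$(1+o(1))\,\frac{1-2\delta}{\phi(1+2\delta)}\,\theta^2\log M .$$

From then on, every uncorrupted value of $J$ is a loss. This is allowed, since $J$ is now determined by the past and the guarantee in (d) covers every process. The attacker forces each later record of $J$ with probability $\frac12+\delta$, and the other pairs continue unchanged. The observed law is $\mathbb Q_{\delta_0}$.

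Of the last $n-m$ records of $J$, the number not inserted is $\omega(n-m)+O_{\mathbb P}(\sqrt n)$. Hence

$$\Delta^J_{Mn}=m\delta_0-\omega(n-m)/2+O_{\mathbb P}(\sqrt n),$$

which is negative with probability tending to one. The number of corrupted records is

$$(q+\chi\omega)(n-m)+O_{\mathbb P}(\sqrt n)=qn-2\chi mh'+o_{\mathbb P}(r).$$

Since $2mh'=(z'+o(1))r$, this is Eq. (11). $\square$

### A.7 Proof of Corollary 5.7

If $i$ ranks below $j$, let $A$ consist of $i$ and the models below it. Then $A\times A^c\subseteq\mathcal M_0$, and Theorem 5.1 gives the first statement.

For the second, Eq. (5) gives, for every $D$ and $k$,

$$\widehat B_t(D)\ge\frac1{c_k}\Big(\sum_{p\in D}\log K^{p,k}_t+\log(\alpha w_k)\Big)-2 .$$

If $\delta_p>0$ and $k$ is large, Appendix A.3 shows that the insured wealth is eventually a constant multiple of the constant-bet wealth. By Eq. (8), $\log K^{p,k}_t/(tc_k)$ then has a limit, which tends to $2\chi\varphi_p\delta_p$ as $k\to\infty$. Every other claim has $\log K^{p,k}_t\ge-c_k$ by its floor.

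Let $t\to\infty$ and then $k\to\infty$. This shows that $\liminf_t\widehat B_t(A\times A^c)/t$ is at least the capacity of the cut $A$. There are finitely many cuts, and their smallest capacity equals the maximum flow (Ford and Fulkerson, 1956). $\square$
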